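\documentclass[aps,pra,10pt,reprint,twocolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\rank{\mathop{\rm rank}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{Bounds on the decodable region of CSS codes without cluster
  enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  We give a short proof of the lower bound of Kovalev, Prabhakar,
  Dumer, and Pryadko for the decodable region of CSS codes with
  bounded check weight and at least logarithmic distance, under
  independent $X$ and $Z$ errors.  The decomposition of codewords into
  irreducible clusters and the enumeration of these clusters are
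  replaced by a pigeonhole estimate for one polynomial.  The proof
  also covers all positive temperatures below their region, which they
  left open.  Separately, we give a short proof of a stronger form of
  their upper temperature bound for decoding both types of errors.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Quantum low-density parity-check codes can correct independent errors
on a finite fraction of the qubits, even when their distance is only
logarithmic in the block length~\cite{KP13,DKP15}.  For a
Calderbank-Shor-Steane (CSS) code, maximum-likelihood decoding amounts
to comparing partition functions of random-bond Ising
models~\cite{DKLP02,KP15}.  The disorder strength is the error
probability $p$, while the temperature $T$ represents the error
probability assumed by the decoder.  The points $(p,T)$ where decoding
succeeds asymptotically form the decodable region.

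The main analytical result of Kovalev, Prabhakar, Dumer, and Pryadko
(Theorem 2 of Ref.~\onlinecite{KPDP18}) is an explicit part of this
region, in which the averaged difference of two free energies tends to
zero.  Their proof splits every codeword into irreducible components,
cancels the trivial components between two restricted sums, and resums
the others into an exponential.  It then imports a bound on the number
of irreducible codewords of each weight, obtained from a cluster
enumeration algorithm~\cite{DKP15}, and sums over the weights.  We
know of no simpler proof in the literature.  A version for the free
energy per bond appears in Ref.~\onlinecite{JDKP19}.  Theorem 3 of
Ref.~\onlinecite{KPDP18} complements the lower bound with an upper
bound on the temperature, derived from duality and correlation
inequalities.  More recently, such inequalities have been used to
relate thresholds to ordered phases~\cite{LOK25}, and duality to
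constrain the phase diagrams of zero-rate codes~\cite{English26}.

In this work we prove the lower bound in two steps, with no
irreducible components and no enumeration.  First, removing one
largest stabilizer from each codeword bounds the averaged ratio of
partition functions by a polynomial with no disorder in it.  Second,
the pigeonhole principle bounds the logarithmic derivative of this
polynomial.  One more line extends the result to all lower positive
temperatures, which answers the question that closes
Ref.~\onlinecite{KPDP18}.  For completeness we also treat the upper
temperature bound, by an independent argument that improves it at
every positive code rate.

Section~\ref{sec:background} fixes the notation.  The two bounds are
stated and discussed in Sec.~\ref{sec:bounds}, and
Sec.~\ref{sec:conclusion} concludes.  Complete proofs are in
Appendices~\ref{app:lower} and~\ref{app:upper}.

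\section{Background}
\label{sec:background}

\subsection{CSS codes and weight enumerators}

We identify a vector $\vv x\in\mathbb F_2^n$ with its support and
write $|\vv x|$ for its weight.  For a binary matrix $G$ with $n$
columns, $\cC_G$ is the row space and $\cC_G^\perp$ its orthogonal
complement.  A CSS code is given by two such matrices with $GH^T=0$.
It encodes $k=n-\rank G-\rank H$ qubits, and we assume $k\ge1$
throughout.  We call the vectors in $\cC_H^\perp$ \emph{codewords},
and those in the subspace $\cC_G\subset\cC_H^\perp$
\emph{stabilizers}.  The distance $d_G$ is the least weight of a
codeword that is not a stabilizer.  These terms refer to $X$ errors;
for $Z$ errors one interchanges $G$ and $H$.

Given positive weights $y=(y_1,\ldots,y_n)$, the enumerator of a set
$\cA\subseteq\mathbb F_2^n$ is
\begin{equation}
  W_\cA(y)=\sum_{\vv x\in\cA}y^{\vv x},\qquad
  y^{\vv x}\equiv\prod_{b\in\vv x}y_b .
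\end{equation}
A scalar argument means that all the weights are equal,
$W_\cA(z)=\sum_{\vv x\in\cA}z^{|\vv x|}$.

\subsection{Decoding and the homological difference}

We follow the definitions of Ref.~\onlinecite{KPDP18}.  The bits of
the error $\vv e$ are independent and equal one with probability $p$;
the average over $\vv e$ is written $[\,\cdot\,]_p$.  At inverse
temperature $K=1/T>0$, set
\begin{equation}
  Z_{\vv e}(G;K)=\sum_{S_j=\pm1}\prod_{b=1}^n
  \exp\Bigl(K(-1)^{e_b}\prod_jS_j^{G_{jb}}\Bigr).
\end{equation}
Let $H^*$ be $G$ with $k$ rows appended so that its row space is
$\cC_H^\perp$.  The \emph{homological difference} and the success
probability are
\begin{align}
  \Delta F_{\vv e}(G,H;K)
  &=\ln\frac{Z_{\vv e}(H^*;K)}{Z_{\vv e}(G;K)},\\
  P_{\rm succ}(G,H;K,p)&=\bigl[e^{-\Delta F_{\vv e}(G,H;K)}\bigr]_p .
\end{align}
A sequence of codes is \emph{decodable} at $(p,K)$ if
$P_{\rm succ}\to1$.  Since $1-P_{\rm succ}\le[\Delta F_{\vv e}]_p$, it
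is sufficient that $[\Delta F_{\vv e}]_p\to0$.

The spin configuration $S_j=(-1)^{\alpha_j}$ flips the bonds in
$\vv x=\boldsymbol\alpha G$, and flipping the bond $b$ multiplies the
Boltzmann weight by $\exp(-2K(-1)^{e_b})$.  The left kernels of $G$
and $H^*$ have equal size, so the multiplicities cancel:
\begin{equation}
  \label{eq:ratio}
  \Delta F_{\vv e}=\ln\frac{W_{\cC_H^\perp}(y)}{W_{\cC_G}(y)}\ge0,
  \qquad y_b=e^{-2K(-1)^{e_b}} .
\end{equation}
The weights $y_b$ are independent, with the common mean
\begin{equation}
  \label{eq:C}
  C\equiv(1-p)e^{-2K}+pe^{2K}.
\end{equation}

\section{Analytical bounds}
\label{sec:bounds}

\subsection{Lower bound for the decodable region}

Call a codeword \emph{stabilizer-free} if it contains no non-zero
stabilizer as a subset.  Let $\cQ$ be the set of such codewords,
including $\vv0$.  We show that $[\Delta F_{\vv e}]_p\le\ln W_\cQ(C)$
for any CSS code.  The set $\cQ$ need not be linear, but it shares two
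properties with a classical code of distance $d_G$: its non-zero
members have weight at least $d_G$, and it includes every codeword
that is a subset of one of its members.  For checks of bounded weight,
these properties suffice to estimate $W_\cQ$.  The result, proved in
Appendix~\ref{app:lower}, is as follows.

\begin{restatable}{theorem}{thlower}
  \label{th:lower}
  Let $(G_t,H_t)$, $t\in\mathbb N$, be CSS codes of lengths
  $n_t\to\infty$.  Suppose that the rows of every $H_t$ have weight at
  most $m$, and that $d_{G_t}\ge D\ln n_t$, with constants $m\ge1$ and
  $0<D<\infty$.  If $K>0$ and $p$ satisfy
  \begin{equation}
    \label{eq:region}
    (m-1)\bigl[(1-p)e^{-2K}+pe^{2K}\bigr]\le e^{-1/D},
  \end{equation}
  then\\
  (a) $[\Delta F_{\vv e}(G_t,H_t;K)]_p\to0$;\\
  (b) $[\Delta F_{\vv e}(G_t,H_t;K')]_p\to0$ for every finite $K'>K$.
\end{restatable}

Part (a) contains Theorem 2 of Ref.~\onlinecite{KPDP18}, where the
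inequality is strict.  It follows from a bound for a single code:
with $d=d_G$,
\begin{equation}
  \label{eq:finite}
  [\Delta F_{\vv e}]_p\le\frac nd\,(m-1)^{d-1}C^d
  \quad\text{if }(m-1)C\le1 .
\end{equation}
Dividing by $n$ and letting $d\to\infty$ also gives Theorem 1 of
Ref.~\onlinecite{JDKP19}.  For the repetition code ($G=0$, $m=2$,
$d=n$) at $p=0$, Eq.~(\ref{eq:finite}) reads $\ln(1+C^n)\le C^n$, so
it is exact to leading order.  (This example shows that the power
$C^{d+1}$ printed in Lemma 4 of Ref.~\onlinecite{KPDP18} should be
$C^d$, which does not affect the theorem there.)

To interpret part (b), take $m\ge2$ and let $p_{\rm bnd}<1/2$ solve
$2(m-1)[p(1-p)]^{1/2}=e^{-1/D}$.  For each $p\le p_{\rm bnd}$,
Eq.~(\ref{eq:region}) holds on a non-empty interval of temperatures.
Part (b) shows that every positive temperature below this interval is
decodable too, as conjectured in Ref.~\onlinecite{KPDP18}.

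Several ingredients of the proof are borrowed.  Cancelling a
stabilizer part before averaging over the disorder is already done in
Ref.~\onlinecite{KPDP18}, one component at a time.  The observation
that a violated check leaves at most $m-1$ continuations is the
branching rule of Ref.~\onlinecite{DKP15}.  We follow only the
heaviest branch, as in the proof of the sunflower lemma~\cite{ER60},
and finish with a deletion argument of the kind introduced by
Peierls~\cite{Peierls36}.  What is new is to apply these steps to all
of $\cQ$ at once, so that its enumerator is bounded in terms of
itself.

\subsection{Upper temperature bound}

Here we require that both $X$ and $Z$ errors be decodable, as does the
proof of Theorem 3 in Ref.~\onlinecite{KPDP18}.  Multiply the ratios
in Eq.~(\ref{eq:ratio}) for the two error types.  The code in each
numerator is dual to the code in the other denominator, so the
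MacWilliams identity~\cite{MW63} compares them directly.  In
Appendix~\ref{app:upper} this gives:

\begin{restatable}{theorem}{thupper}
  \label{th:upper}
  Suppose that a sequence of CSS codes with $k_t\ge1$ and
  $k_t/n_t\to R$ is decodable at $(p,K)$ for both $X$ and $Z$ errors.
  Then
  \begin{equation}
    \label{eq:upper}
    e^{-2K}\le2^{(1-R)/2}-1 .
  \end{equation}
  In particular, $K-K^*\ge R\ln2$, where $\tanh K^*=e^{-2K}$.
\end{restatable}

By continuity, the last inequality also holds at the upper temperature
boundary of the decodable region, which is Theorem 3 of
Ref.~\onlinecite{KPDP18}.  As in that paper, the disorder is removed
by a correlation inequality.  Limiting free energy densities and their
derivatives are no longer needed.  For the hypergraph-product codes of
rate $R=1/25$ studied there, the bound improves from $T\le2.200$ to
$T\le2.152$.  The corresponding numerical estimates at $p=0$ are
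$2.12$ and $2.14$~\cite{KPDP18}.

\section{Conclusion}
\label{sec:conclusion}

The averaged homological difference of a CSS code is at most the
logarithm of the enumerator of its stabilizer-free codewords.  For
bounded check weight and at least logarithmic distance, an elementary
estimate of this enumerator recovers the decodable region of
Ref.~\onlinecite{KPDP18}, together with its boundary and all lower
positive temperatures.  The largest error probability covered is still
$p_{\rm bnd}$, so the lower bound on the maximum-likelihood threshold
remains that of Ref.~\onlinecite{DKP15}.

\appendix

\section{Proof of Theorem \ref{th:lower}}
\label{app:lower}

\thlower*

\begin{lemma}
  \label{th:enumerator}
  Let the rows of $H$ have weight at most $m$, and let $d=d_G$.  If
  $z>0$ and $(m-1)z\le1$, then
  \begin{equation}
    \label{eq:derivative}
    W_\cQ'(z)\le n\,[(m-1)z]^{d-1}\,W_\cQ(z).
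  \end{equation}
\end{lemma}

\begin{proof}
  For a non-empty set of positions $\vv a$, let $w(\vv a)$ be the sum
  of $z^{|\vv q|}$ over all $\vv q\in\cQ$ that contain $\vv a$.
  Suppose $w(\vv a)>0$.

  (i) If $\vv a$ is not a codeword, some row of $H$ has odd overlap
  with it.  This row has at most $m-1$ positions outside $\vv a$, and
  every codeword containing $\vv a$ includes one of them.  Hence one
  such position $j$ satisfies $w(\vv a)\le(m-1)\,w(\vv a\cup\{j\})$.

  (ii) If $\vv a$ is a codeword, it is not a stabilizer, because a
  member of $\cQ$ contains it.  Thus $|\vv a|\ge d$.  Deleting $\vv a$
  maps the members of $\cQ$ that contain it injectively into $\cQ$, so
  $w(\vv a)\le z^{|\vv a|}W_\cQ(z)$.

  Start from any $\{b\}$ with $w(\{b\})>0$, and add positions by (i)
  until the set becomes a codeword $\vv a$.  By (ii),
  \begin{align*}
    w(\{b\})&\le(m-1)^{|\vv a|-1}z^{|\vv a|}\,W_\cQ(z)\\
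    &\le z\,[(m-1)z]^{d-1}\,W_\cQ(z).
  \end{align*}
  Now sum over $b$, using $\sum_bw(\{b\})=zW_\cQ'(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
  (a) We drop the index $t$.  Given a codeword $\vv x$, choose a
  stabilizer $\vv g\subseteq\vv x$ of the largest weight, possibly
  $\vv g=\vv0$.  The remainder $\vv q=\vv x+\vv g$ is in $\cQ$, since
  a non-zero stabilizer inside it could be added to $\vv g$.  We have
  $y^{\vv x}=y^{\vv g}y^{\vv q}$, and the pair $(\vv g,\vv q)$
  determines $\vv x$.  Therefore, for all positive weights,
  \begin{equation}
    \label{eq:factor}
    W_{\cC_H^\perp}(y)\le W_{\cC_G}(y)\,W_\cQ(y).
  \end{equation}
  Independence gives $[y^{\vv q}]_p=C^{|\vv q|}$.  By
  Eq.~(\ref{eq:ratio}) and Jensen's inequality,
  \begin{equation}
    \label{eq:jensen}
    0\le[\Delta F_{\vv e}]_p\le[\ln W_\cQ(y)]_p\le\ln W_\cQ(C).
  \end{equation}
  Divide Eq.~(\ref{eq:derivative}) by $W_\cQ(z)$ and integrate from
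  $0$ to $C$.  As $W_\cQ(0)=1$, we get
  \[
    \ln W_\cQ(C)\le\frac{nC}{d}\,[(m-1)C]^{d-1},
  \]
  which proves Eq.~(\ref{eq:finite}).  Since $(m-1)C\le e^{-1/D}$ and
  $n\le e^{d/D}$, the right side is at most $Ce^{1/D}/d\to0$.

  (b) Replacing $K$ by $K'=\lambda K$, $\lambda>1$, raises each $y_b$
  to the power $\lambda$.  Since
  $\sum_{\vv q\in\cQ}(y^{\vv q})^\lambda\le W_\cQ(y)^\lambda$,
  Eqs.~(\ref{eq:factor}) and (\ref{eq:jensen}) give
  $[\Delta F_{\vv e}(G,H;K')]_p\le\lambda\ln W_\cQ(C)\to0$.
\end{proof}

\section{Proof of Theorem \ref{th:upper}}
\label{app:upper}

\thupper*

The indicator of a subspace $\cA\subseteq\mathbb F_2^n$ is the average
of $(-1)^{\vv v\cdot\vv x}$ over $\vv v\in\cA^\perp$.  This gives the
MacWilliams identity for arbitrary real functions $f_b$ on $\{0,1\}$,
\begin{multline}
  \label{eq:MW}
  \sum_{\vv x\in\cA}\prod_bf_b(x_b)\\
  =\frac1{|\cA^\perp|}\sum_{\vv v\in\cA^\perp}
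  \prod_b\bigl[f_b(0)+(-1)^{v_b}f_b(1)\bigr].
\end{multline}
The next lemma is a known form of the Griffiths-Kelly-Sherman
inequality~\cite{Griffiths67,KS68}.  We include its proof by Ginibre's
duplication method~\cite{Ginibre70}.

\begin{lemma}
  \label{th:GKS}
  Let $\cA\subseteq\cB$ be subspaces of $\mathbb F_2^n$, and let
  $0<s\le y_b\le1/s$ for all $b$.  Then
  $W_\cB(y)W_\cA(s)\ge W_\cA(y)W_\cB(s)$.
\end{lemma}

\begin{proof}
  The difference of the two sides is
  \[
    \sum_{\vv u\in\cB}\sum_{\vv x\in\cA}
    \bigl(y^{\vv u+\vv x}s^{|\vv x|}-y^{\vv x}s^{|\vv u+\vv x|}\bigr).
  \]
  By Eq.~(\ref{eq:MW}), the inner sum is the average over
  $\vv v\in\cA^\perp$ of
  \[
    \bigl[1-(-1)^{\vv u\cdot\vv v}\bigr]
    \prod_{b\notin\vv u}(1+\sigma_bsy_b)
    \prod_{b\in\vv u}(y_b+\sigma_bs),
  \]
  where $\sigma_b=(-1)^{v_b}$.  Every factor is non-negative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
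  Put $s=\min(e^{-2K},\sqrt2-1)$, so that
  $s^*\equiv(1-s)/(1+s)\ge s$.  By Eq.~(\ref{eq:MW}),
  \[
    W_{\cC_G^\perp}(s)=\frac{(1+s)^n}{|\cC_G|}W_{\cC_G}(s^*)
    \ge\frac{(1+s)^n}{|\cC_G|}W_{\cC_G}(s),
  \]
  and likewise for $H$.  Lemma~\ref{th:GKS} applies to the weights in
  Eq.~(\ref{eq:ratio}) for every error $\vv e$.  Using
  $|\cC_G||\cC_H|=2^{n-k}$, we obtain
  \begin{multline}
    \label{eq:product}
    P_{\rm succ}(G,H;K,p)\,P_{\rm succ}(H,G;K,p)\\
    \le\frac{W_{\cC_G}(s)}{W_{\cC_H^\perp}(s)}\,
    \frac{W_{\cC_H}(s)}{W_{\cC_G^\perp}(s)}
    \le\frac{2^{n-k}}{(1+s)^{2n}} .
  \end{multline}
  By assumption the left side tends to one.  This excludes
  $s=\sqrt2-1$, for which the right side is $2^{-k}\le1/2$.  Hence
  $s=e^{-2K}$.  Taking $n$th roots and passing to the limit gives
  $(1+s)^2\le2^{1-R}$, which is Eq.~(\ref{eq:upper}).

  Finally, $e^{-2K^*}=s^*$, and for $s\le\sqrt2-1$ we have
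  $(1-s)(1+s)^3-4s=(1+s^2)(1-2s-s^2)\ge0$.  Therefore
  \[
    e^{2(K-K^*)}=\frac{1-s}{s(1+s)}\ge\frac4{(1+s)^4}\ge2^{2R}.
    \qedhere
  \]
\end{proof}

\end{document}
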